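# Sharp Error Bounds for Fixed-Support Doubly Entropic Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual solvers for the doubly entropic Wasserstein barycenter stop when the gradient is small. We determine what this guarantees about the barycenter. For every number $K$ of inputs, all weights, and every ratio of the outer regularization $\tau$ to the inner regularization $\eta$, we find the largest $\alpha$ such that the error is at most a polynomial factor times the $\alpha$-th power of the gradient norm. Duality gives $\alpha\ge 1/2$. This is optimal for $K\ge3$, even for the squared Euclidean cost in the plane, and never optimal for $K\le2$. With equal weights and $K\le 2$, we have $\alpha=1$ exactly when $\tau\ge\eta/2$, so the debiased barycenter lies at a phase transition. Below it, $\alpha$ is strictly between $1/2$ and $1$. For example, $\alpha=3/4$ when $K=1$ and $\tau=\eta/9$. We also show that a small random perturbation of the inputs restores $\alpha=1$ for every $K$.

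## 1 Introduction

A Wasserstein barycenter averages probability measures with respect to a transport cost [1]. On a fixed support of $n$ points, the doubly entropic barycenter [4] of $\mu_1,\dots,\mu_K\in\Delta_m$ is
$$
v^\star:=\arg\min_{v\in\Delta_n}\ \sum_{k=1}^K w_k\,\mathrm{OT}_{k,\eta}(v,\mu_k)+\tau\,\mathrm{KL}(v,\pi). \tag{1}
$$
Here $\mathrm{OT}_{k,\eta}(v,\mu_k)$ is the minimum of $\langle C_k,\Pi\rangle+\eta\,\mathrm{KL}(\Pi,v\mu_k^\top)$ over couplings $\Pi$ of $v$ and $\mu_k$. The costs are $C_k\in\mathbb R_+^{n\times m}$, the weights $w_k>0$ sum to one, and $\pi\in\Delta_n$ is a reference measure. The choice $\tau=\eta$ gives the classical entropic barycenter, and $\tau=\eta/2$ cancels the leading bias for smooth densities [4]. The case $K=1$ is also of interest: it is an entropy-penalized form of maximum-likelihood deconvolution [13].

Pan, Dai, Yang, Wang, Li and Yan [12] compute $v^\star$ by applying exact and sparse Newton methods to a smooth dual objective $\mathcal L(\beta)$. Each dual point $\beta$ yields a candidate $v(\beta)$, and their reference barycenters are obtained by iterating until $\|\nabla\mathcal L(\beta)\|<10^{-7}$. This raises a question: *how close to $v^\star$ must $v(\beta)$ be when the gradient is small?*

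Two kinds of estimates are known. The first is linear, with a constant that can be exponential in $1/\eta$. The Hessian eigenvalue bound of [12, Proposition 3.2] gives such an estimate on sublevel sets, and the Lipschitz bound of [9] for entropic potentials has the same character. The second has a polynomial constant but loses a square root. It follows from the duality-gap inequality of [15, Lemma 1]. Square roots also arise in the stability theorems for barycenters [4, Theorem 4.1] and for entropic plans [6]. At the values $\eta\approx10^{-3}$ used in [12], an exponential constant gives no information, while a square root halves the number of certified digits.

In this paper, we find the best exponent that can be achieved with a polynomial constant. With $r:=\tau/\eta$ and $w_{\max}:=\max_kw_k$, it is as follows.

| Inputs | Regime | Optimal exponent |
|---|---|---|
| $K=1$ | $r\ge 1/2$ | $1$ |
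| $K=1$ | $r<1/2$ | $\frac{1+\theta}{2}$, where $\max_{s\ge0}\frac{\sinh\theta s}{\cosh s}=\sqrt{\frac{r}{1-r}}$ |
| $K=2$ | $r\ge w_{\max}$ | $1$ |
| $K=2$ | $r<w_{\max}$ | $1/p_\star\in(\frac12,1)$, with $p_\star$ given by (8) |
| $K\ge3$ | all $r$ | $1/2$ |

Several earlier results are related to the boundaries in this table. Jacobs, Kim and Tong [7] prove $L^1$ contraction for one-input problems without inner regularization. Lin et al. [8] show that the barycenter linear program loses its network-flow structure with three inputs. Vaškevičius and Chizat [15] observe numerically that undamped Sinkhorn iterations diverge for $\tau<\eta/2$. Our thresholds are properties of the barycenter itself and involve no algorithm.

Our method borrows from elliptic regularity theory. Testing a bilinear form against a power function is the idea behind $L^p$-dissipativity and $p$-ellipticity [5, 3], and our self-similar examples are in the spirit of Meyers [11].

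**Contributions.**

- **Optimal exponent:** We characterize the exponent, for all $K$, $w$ and $r$, by an inequality for a single row of the transport probability matrices.
- **Matching bounds:** We prove an error bound that attains this exponent, and construct instances that exclude every larger one. For $K\ge3$ the instances can be taken in the Euclidean plane.
- **Perturbed inputs:** For every $K$, we prove that a linear bound with a polynomial constant holds with high probability after a small perturbation.

All proofs are in Appendix B.

**Notation.** We write $\Delta_n$ for the probability simplex and assume that $\pi$ and all $\mu_k$ have positive entries. A vector $x\in\mathbb R^{Km}$ has blocks $x_k$ and entries $x_{kj}$. Scalar functions act entrywise. We set
$$
R:=\max_{k,i,j}C_{kij}/\eta,\qquad N:=n+m+R,\qquad \varphi_p(t):=|t|^{p-1}\operatorname{sgn}t .
$$
The parameters $K,w,r$ are fixed, and an *instance* consists of the remaining data in (1). Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $K,w,r$ unless stated otherwise.

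## 2 Background

Section 2.1 recalls the dual problem and interprets its gradient as a perturbation of the inputs. Section 2.2 decomposes the Hessian over the support points of the barycenter.

### 2.1 The Dual Problem and Its Residual

The dual objective of [4, 12] is
$$
\mathcal L(\beta)=\tau\log\sum_i\pi_i\prod_k\Big(\sum_j\mu_{kj}e^{(\beta_{kj}-C_{kij})/\eta}\Big)^{w_k/r}-\sum_kw_k\langle\beta_k,\mu_k\rangle .
$$
We use the variables $b_k:=w_k(\beta_k/\eta+\log\mu_k)$ and define
$$
s_{ki}:=\sum_je^{b_{kj}/w_k-C_{kij}/\eta},\qquad
P_{kij}:=\frac{e^{b_{kj}/w_k-C_{kij}/\eta}}{s_{ki}},\qquad
\tilde v_i:=\pi_i\prod_ks_{ki}^{w_k/r}. \tag{2}
$$
The $P_k$ are the row-stochastic transport probability matrices of [12]. Put
$$
Z:=\sum_i\tilde v_i,\qquad \tilde\gamma_k:=P_k^\top\tilde v,\qquad v:=\tilde v/Z,\qquad \gamma_k:=\tilde\gamma_k/Z .
$$
We regard these as functions of either $b$ or $\beta$. Each $\log\tilde v_i$ is convex, and hence so are $Z$ and $\log Z$. Adding a constant $c_k$ to each block $b_k$ leaves $P_k,v,\gamma$ unchanged and multiplies $Z$ by $e^{\sum_kc_k/r}$. We may therefore normalize any point so that $Z=1$.

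In these variables,
$$
\mathcal L=\eta\big(r\log Z(b)-\langle b,\mu\rangle\big)+\text{const},\qquad \nabla_b(r\log Z)=\gamma. \tag{3}
$$
A minimizer $b^\star$ exists, is unique up to block constants, and satisfies $v(b^\star)=v^\star$ [12, Section 2.2 and Theorem 5.2]. We define the residual and the error by
$$
\delta(\beta):=\|\gamma-\mu\|_1=\sum_k\frac{\|\nabla_k\mathcal L(\beta)\|_1}{w_k},\qquad
\operatorname{err}(\beta):=\|v(\beta)-v^\star\|_1 .
$$
The residual agrees with the Euclidean gradient norm up to a factor $O(\sqrt m)$.

The function $Z(b)$ does not involve $\mu$. By (3), $v(b)$ is thus the *exact* barycenter of the inputs $\gamma(b)$, and every positive tuple of inputs arises in this way. An error bound is therefore the same as a modulus of continuity, in total variation, for the map from inputs to barycenter.

### 2.2 A Row-wise Form of the Hessian

Consider $K$ pairs $(X_k,Y_k)$ of real random variables, each taking finitely many values. Write $\bar X:=\sum_k\mathbb EX_k$ and define
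$$
\mathcal E(X,Y):=\sum_{k=1}^K\frac{\operatorname{Cov}(X_k,Y_k)}{w_k}+\frac{\bar X\,\bar Y}{r}. \tag{4}
$$
Given $x,y\in\mathbb R^{Km}$ and a row $i$, draw $J_k$ from the $i$-th row of $P_k$ and set $(X_k,Y_k)=(x_{kJ_k},y_{kJ_k})$. We denote the resulting values of $\mathcal E(X,Y)$ and $\bar X$ by $\mathcal E_i(x,y)$ and $u_i(x)$.

Differentiating (2) in the direction $x$ gives
$$
\partial_x\tilde v_i=\tilde v_i\,\frac{u_i(x)}r,\qquad
\partial_xP_{kij}=P_{kij}\,\frac{x_{kj}-(P_kx_k)_i}{w_k}, \tag{5}
$$
and therefore
$$
\partial_x\langle\tilde\gamma,y\rangle=\sum_i\tilde v_i\,\mathcal E_i(x,y)=:\langle Gx,y\rangle . \tag{6}
$$
The matrix $G$ is symmetric and positive semidefinite. Up to a rescaling and a rank-one term, it is the Hessian of [12]. The two terms of (4) correspond to the $1/\eta$ and $1/\tau$ parts of that Hessian.

## 3 The Optimal Exponent

We state the characterization in Section 3.1 and evaluate it in Section 3.2.

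### 3.1 Main Result

Call $\alpha\in(0,1]$ *admissible* if there are constants $c,d$, depending only on $K,w,r,\alpha$, such that
$$
\operatorname{err}(\beta)\le c\,N^d\,\delta(\beta)^\alpha\qquad\text{for every instance and every }\beta. \tag{7}
$$
Define
$$
p_\star:=\inf\big\{p\in(1,2]:\ \mathcal E(X,\varphi_p(X))\ge0\ \text{ for all }X\big\}. \tag{8}
$$
The set in (8) contains $2$. By continuity in $p$, it contains $p_\star$ whenever $p_\star>1$.

**Theorem 3.1.** *For all $K\ge1$, all weights $w$ and all $r>0$, an exponent $\alpha\in(0,1]$ is admissible if and only if $\alpha\le1/p_\star$.*

The definition (8) involves no costs, measures or dimensions. For fixed means $\mathbb EX_k$, the expression in (8) is affine in the law of each $X_k$. It therefore suffices to test variables with at most two values, so (8) is a finite-dimensional problem.

### 3.2 Value of the Exponent

For $\theta\in[0,1)$, let
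$$
M(\theta):=\max_{s\ge0}\frac{\sinh\theta s}{\cosh s}.
$$
This function increases continuously and strictly from $0$ to $1$, and $\theta/2\le M(\theta)\le\theta$. The same constant appears in the study of the numerical index of two-dimensional $\ell_p$ spaces [10]. Write $1/p_\star=(1+\theta_\star)/2$.

**Proposition 3.2.**

1. *Let $K=1$. If $r\ge1/2$, then $p_\star=1$. If $r<1/2$, then $M(\theta_\star)^2=r/(1-r)$.*
2. *Let $K=2$. If $r\ge w_{\max}$, then $p_\star=1$. If $r<w_{\max}$, then*
$$
\sqrt{\frac{r}{2w_{\max}-r}}\le\theta_\star<1 .
$$
*If $r<w_{\max}/2$, then also $M(\theta_\star)^2\le r/(w_{\max}-r)$.*
3. *If $K\ge3$, then $p_\star=2$.*

For $K\le2$, the optimal exponent is thus always larger than $1/2$, and it is $1/2+\Theta(\sqrt r)$ as $r\to0$. Since $M(1/2)^2=1/8$, it equals $3/4$ for $K=1$ and $r=1/9$. The debiased barycenter of two measures has exponent $1$ if and only if the two weights are equal.

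## 4 Theoretical Analysis

Sections 4.1 and 4.2 give the two halves of Theorem 3.1 in quantitative form. Section 4.3 treats perturbed inputs.

### 4.1 Upper Bounds

**Theorem 4.1.** *The following hold for every instance and every $\beta$, with $\delta=\delta(\beta)$.*

1. *For every $K$, we have $\operatorname{err}(\beta)\lesssim\big((1+R)\,\delta\big)^{1/2}$.*
2. *If $K\le2$ and $p_\star>1$, then $\operatorname{err}(\beta)\lesssim\big(m^{K-1}(1+R)^{p_\star-1}\,\delta\big)^{1/p_\star}$.*
3. *If $K=2$ and $r\ge w_{\max}$, then $\operatorname{err}(\beta)\le m\delta$. If $K=1$, then $\operatorname{err}(\beta)\le\delta/\min\{1,2r-1\}$ for $r>1/2$, and $\operatorname{err}(\beta)\le2m\delta$ for $r=1/2$.*

Part 1 is the known square-root estimate [4, 15] in our normalization. Parts 2 and 3 improve its exponent for every $r$ when $K\le2$. The constants in part 3 do not depend on the costs, and for fixed $r$ they do not depend on $\eta$.

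### 4.2 Lower Bounds

Any violation of the inequality in (8) can be repeated over many scales to produce a badly conditioned instance.

**Theorem 4.2.** *Let $1<p_0<p_\star$. There exist $p\in(p_0,2)$ and $\zeta\in(0,1)$ with the following property. For every large integer $\ell$, there are an instance with uniform $\pi$ and $N=O(\ell)$, and a point $\beta$, such that*
$$
\delta(\beta)\lesssim\zeta^{p\ell},\qquad \operatorname{err}(\beta)\gtrsim\zeta^\ell/\ell .
$$
*The constants may also depend on $p_0$.*

Theorem 3.1 now follows. Theorem 4.1 and Proposition 3.2 show that $1/p_\star$ is admissible, and so is every smaller exponent because $\delta\le2K$. If $1/p_\star<\alpha\le1$, choose $p_0\in(1/\alpha,p_\star)$. Then $\alpha p>1$, and (7) fails as $\ell\to\infty$.

The worst-case Lipschitz constant of the barycenter map therefore has no intermediate regime. It is at most $2m$ when $p_\star=1$, and at least $e^{\Omega(N)}$ otherwise.

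Theorem 4.2 uses general cost matrices. With three or more inputs, the usual geometric cost suffices.

**Proposition 4.3.** *Let $K\ge3$. For every large $\ell$, there is an instance with supports in $\mathbb R^2$, squared Euclidean costs, uniform $\pi$ and $N=O(\ell^3)$, together with a point $\beta$ and a number $\sigma=e^{-\Theta(\ell)}$, such that*
$$
\delta(\beta)\lesssim\sigma^2,\qquad\operatorname{err}(\beta)\gtrsim\sigma/\ell .
$$

In both constructions, $\beta$ is within $O(\eta)$ of a minimizer in the maximum norm. Restricting (7) to such a neighborhood would not improve the exponent.

### 4.3 Randomly Perturbed Inputs

Fix the costs, $\pi$ and $\eta$, arbitrary inputs $\mu_k^0\in\Delta_m$, and a noise level $\kappa\in(0,1)$. With independent $\xi_{kj}$ uniform on $[0,1]$, put
$$
\mu_{kj}:=(1-\kappa)\mu^0_{kj}+\frac{\kappa\,\xi_{kj}}m\quad(j<m),\qquad \mu_{km}:=1-\sum_{j<m}\mu_{kj}.
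$$
Each input moves by at most $2\kappa$ in $\ell_1$. This is a smoothed-analysis model in the sense of [14].

**Theorem 4.4.** *Let $K\ge1$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$,*
$$
\operatorname{err}(\beta)\lesssim\Big(\frac{m^2}{\kappa\varepsilon}+R\Big)\,\delta(\beta)\qquad\text{for all }\beta\text{ simultaneously},
$$
*where the error and the residual refer to the perturbed inputs.*

Thus the inputs that require an exponent below $1$ are rare, whatever the costs are.

## 5 Conclusion

We determined the accuracy that a small dual gradient certifies for the fixed-support doubly entropic barycenter. Up to polynomial factors, error $\varepsilon$ is guaranteed by a gradient tolerance $\varepsilon^{p_\star}$, and no smaller power of $\varepsilon$ suffices. For one or two inputs, the power is $1$ above a sharp threshold in $\tau/\eta$ and lies strictly between $1$ and $2$ below it. For three or more inputs it is $2$ in the worst case, and $1$ after a small random perturbation. Appendix A discusses the scope of these results.

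## A Limitations

The results concern what the residual alone certifies. We do not claim that a particular solver visits the bad points from a standard initialization, and we report no experiments. The exponents are optimal, but we have not optimized the polynomial factors. For $K=2$ below the threshold, we have the exact characterization (8) but no closed form. Restricted families of instances, such as convex costs on the line, may admit larger exponents.

## B Proofs of Theoretical Results

We repeatedly use that $\operatorname{Cov}(U,\psi(U))\ge0$ for nondecreasing $\psi$.

For $K=2$ we also use the following identity. Put $U=X_1$ and $V=-X_2$, which may be taken independent. If $Y_1=\psi(U)$ and $Y_2=-\psi(V)$, then
$$
\begin{aligned}
\mathcal E(X,Y)={}&\Big(\frac1{w_1}-\frac1r\Big)\operatorname{Cov}(U,\psi(U))+\Big(\frac1{w_2}-\frac1r\Big)\operatorname{Cov}(V,\psi(V))\\
&+\frac1r\,\mathbb E\big[(U-V)(\psi(U)-\psi(V))\big].
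\end{aligned} \tag{9}
$$
Indeed, the last expectation is the sum of the two covariances and $\bar X\bar Y$. For odd $\psi$, this choice of $Y$ is $\psi(X)$.

### B.1 Proof of Proposition 3.2

Let $p\in(1,2)$ and $\theta=2/p-1$.

**Step 1: One input.** Here
$$
\mathcal E(X,\varphi_p(X))=\mathbb E|X|^p+\Big(\frac1r-1\Big)\,\mathbb EX\;\mathbb E\varphi_p(X).
$$
For $r\ge1$, this equals $(1-1/r)\operatorname{Cov}(X,\varphi_p(X))+\mathbb E|X|^p/r\ge0$.

Let $r<1$, and normalize $\mathbb E|X|^p=1$ by homogeneity. The substitution $t^{p/2}=e^s$ gives
$$
\frac{|t-t^{p-1}|}{1+t^p}=\frac{|\sinh\theta s|}{\cosh s}\le M(\theta)\qquad(t>0).
$$
If $\mathbb EX$ and $\mathbb E\varphi_p(X)$ have opposite signs, it follows that
$$
2\,|\mathbb EX\;\mathbb E\varphi_p(X)|^{1/2}\le|\mathbb E(X-\varphi_p(X))|\le2M(\theta).
$$
Hence $\mathbb EX\,\mathbb E\varphi_p(X)\ge-M(\theta)^2$.

This bound is attained. Take a maximizing $t>1$, and let $X=t$ with probability $1/(1+t^p)$ and $X=-1/t$ otherwise. Then $\mathbb E|X|^p=1$ and $\mathbb EX=-\mathbb E\varphi_p(X)=M(\theta)$. So the inequality in (8) holds exactly when $M(\theta)^2\le r/(1-r)$, which proves part 1.

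**Step 2: The threshold for two inputs.** If $r\ge w_{\max}$, every term of (9) is nonnegative for $\psi=\varphi_p$. Thus $p_\star=1$.

Suppose $r<w_1=w_{\max}$. Let $X_1=1$ with probability $\varepsilon$ and $X_1=-\varepsilon^2$ otherwise, and let $X_2=-\varepsilon^2$. Then
$$
\mathcal E(X,\operatorname{sgn}X)=2\varepsilon\Big(\frac1{w_1}-\frac1r\Big)+O(\varepsilon^2),
$$
which is negative for small $\varepsilon$. By continuity, $\mathcal E(X,\varphi_p(X))<0$ for all $p$ near $1$. Hence $\theta_\star<1$.

Taking $X_2=0$ instead turns $w_1\mathcal E$ into the one-input form with ratio $r/w_1$. Step 1 then gives the upper bound on $M(\theta_\star)$.

**Step 3: The lower bound on $\theta_\star$.** Let $F(t)=|t|^{p/2}\operatorname{sgn}t$. For distinct nonzero $a,a'$ and $s=\frac p4\log|a/a'|$, expansion gives
$$
\frac{(a-a')(\varphi_p(a)-\varphi_p(a'))}{(F(a)-F(a'))^2}=
\begin{cases}1-\sinh^2(\theta s)/\sinh^2s,&aa'>0,\\ 1+\sinh^2(\theta s)/\cosh^2s,&aa'<0.\end{cases}
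$$
The ratio is $1$ if one argument is zero. It therefore always lies in $[1-\theta^2,1+\theta^2]$; the lower bound is the Stroock–Varopoulos inequality (see [2]).

Let $\Gamma$ be the sum of the two covariances in (9), with $\psi=\varphi_p$. Applying the upper bound to independent copies gives
$$
\Gamma\le(1+\theta^2)\big(\operatorname{Var}F(U)+\operatorname{Var}F(V)\big).
$$
By the lower bound, the last expectation in (9) is at least $(1-\theta^2)(\operatorname{Var}F(U)+\operatorname{Var}F(V))$. Consequently,
$$
\mathcal E(X,\varphi_p(X))\ge\Big(\frac1{w_{\max}}-\frac{2\theta^2}{r(1+\theta^2)}\Big)\Gamma .
$$
This is nonnegative when $\theta^2\le r/(2w_{\max}-r)$, which completes part 2.

**Step 4: Three or more inputs.** For the deterministic tuple $X=(1,1,-t,0,\dots,0)$,
$$
\mathcal E(X,\varphi_p(X))=(2-t)(2-t^{p-1})/r .
$$
For every $p<2$, this is negative when $t$ is slightly larger than $2$. ∎

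### B.2 Proof of Theorem 4.1

At $p=p_\star$, the inequality in (8) may hold with equality. The following lemma gains strict positivity by making the test function linear near zero.

**Lemma B.1.** *Suppose $p\in(1,2]$ belongs to the set in (8), and let $q=p/(p-1)$. For $s>0$, let $\psi_s$ be the inverse of $y\mapsto\varphi_q(y)+s^{2-p}y$. Then $|\psi_s(t)|\le|t|^{p-1}$, and $\mathcal E(X,\psi_s(X))\ge0$ for all $X$.*

*Suppose further that $|\bar X|\ge8s$, and that either $K=1$, or $K=2$ and $0$ is a median of $X_1$. Then $\mathcal E(X,\psi_s(X))\gtrsim s^p$.*

*Proof.* The function $\psi=\psi_s$ is odd and increasing. It satisfies $|\psi(t)|\le|t|^{p-1}$ and $\psi(2s)=s^{p-1}$.

Put $Y=\psi(X)$ and $e=\mathcal E(X,Y)$. We have $X=\varphi_q(Y)+s^{2-p}Y$ and $Y=\varphi_p(\varphi_q(Y))$. Bilinearity and the hypothesis on $p$ give
$$
e=\mathcal E(\varphi_q(Y),Y)+s^{2-p}\mathcal E(Y,Y)\ge s^{2-p}\,\bar Y^2/r . \tag{10}
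$$
This proves the first assertion.

Let $\Gamma=\sum_k\operatorname{Cov}(X_k,Y_k)$ and $S=\sum_k\mathbb E[X_kY_k]$. By (4), $\Gamma\le e+|\bar X\bar Y|/r$. We claim that
$$
S\le6\Gamma+2|\bar X\bar Y|. \tag{11}
$$
For $K=1$ this is clear, since $S=\Gamma+\bar X\bar Y$.

For $K=2$, let $V$ be independent of $X_1$. Given $V$, the event $X_1V\le0$ has probability at least $1/2$. Hence
$$
\mathbb E\big[(X_1-V)(\psi(X_1)-\psi(V))\big]\ge\tfrac12\,\mathbb E[V\psi(V)].
$$
Taking $V$ distributed as $X_1$ gives $\mathbb E[X_1Y_1]\le4\Gamma$. Taking $V$ distributed as $-X_2$ gives $\mathbb E[X_2Y_2]\le2(\Gamma+\bar X\bar Y)$. This proves (11).

On the other hand, $t\psi(t)\ge s^{p-1}(|t|-2s)$ for all $t$. Therefore
$$
S\ge s^{p-1}(|\bar X|-4s)\ge\tfrac12s^{p-1}|\bar X| .
$$
Dividing (11) by $|\bar X|$ and using (10), we obtain
$$
s^{p-1}\lesssim\frac e{|\bar X|}+|\bar Y|\lesssim\frac es+\sqrt{e\,s^{p-2}} .
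$$
Whichever term on the right is larger, $e\gtrsim s^p$. ∎

*Proof of Theorem 4.1.* By Section 2.1, it suffices to bound $\|v(b')-v(b)\|_1$ in terms of $\delta=\|\gamma(b')-\gamma(b)\|_1$ for two points with $Z(b)=Z(b')=1$.

**Step 1: Integration along a segment.** Put $x=b'-b$. Let $\omega$ be the measure on $[0,1]\times\{1,\dots,n\}$ with density $\tilde v_i(b+tx)$. Its mass is at most $1$ because $Z$ is convex. Evaluate $u=u_i(x)$ and $\mathcal E_i$ at $b+tx$. Integrating (5) and (6) gives, for every $y$,
$$
\|v(b')-v(b)\|_1\le\frac1r\int|u|\,d\omega,\qquad
\int\mathcal E_i(x,y)\,d\omega\le\delta\,\|y\|_\infty . \tag{12}
$$

**Step 2: The Lipschitz cases.** Let $K=2$ and $r\ge w_{\max}$. List the distinct numbers among $x_{1j}$ and $-x_{2j}$ in increasing order. Let $\psi$ assign to each its rank minus $m$, so that $|\psi|\le m$. Take $y_1=\psi(x_1)$ and $y_2=-\psi(-x_2)$. Distinct numbers have ranks differing by at least one, so (9) gives
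$$
\mathcal E_i(x,y)\ge\mathbb E|U-V|/r\ge|u|/r .
$$
Now (12) gives the bound $m\delta$.

For $K=1$ and $r>1/2$, take $y=\operatorname{sgn}x$. Then $\mathcal E_i(x,y)\ge(1-|1/r-1|)\,|u|$, and $r(1-|1/r-1|)=\min\{1,2r-1\}$. For $K=1$ and $r=1/2$, apply the two-input bound to two copies of the input with equal weights. This proves part 3.

**Step 3: Reduction to bounded $x$.** For parts 1 and 2, we may assume that the entries of $\gamma(b)$ and $\gamma(b')$ agree within a factor of $2$. To see this, subdivide the segment between these two tuples of inputs at the parameters $2^{-l}$ and $1-2^{-l}$, for $1\le l\le l_0$. For large $l_0$, all consecutive tuples agree within a factor of $2$. For any fixed $\alpha>0$, the $\alpha$-th powers of the parameter gaps have a sum bounded independently of $l_0$. Summing the bounds for the pieces therefore loses only a constant.

By (2),
$$
\gamma_{kj}=e^{b_{kj}/w_k}\sum_iv_i\,e^{-C_{kij}/\eta}/s_{ki},
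$$
and the sum varies with $j$ by a factor of at most $e^R$. Thus $\max_jx_{kj}-\min_jx_{kj}\le D:=2R+2$.

Since $Z$ is increasing in each coordinate and $Z(b)=Z(b')$, we have $\sum_k\min_jx_{kj}\le0\le\sum_k\max_jx_{kj}$. Choose $c_k\in[\min_jx_{kj},\max_jx_{kj}]$ with $\sum_kc_k=0$, and subtract $c_k$ from $b'_k$. This preserves $Z$, $v$ and $\gamma$, and gives $\|x\|_\infty\le D$.

Taking $y=x$ in (12) yields $\int u^2\,d\omega\le rD\delta$. Part 1 follows from the Cauchy–Schwarz inequality.

**Step 4: A weak-type estimate.** Let $K\le2$ and $p=p_\star>1$, and fix $s>0$. For $K=1$, take $y=\psi_s(x)$. For $K=2$, take
$$
y_{1j}=\sum_{l=1}^m\psi_s(x_{1j}-x_{1l}),\qquad y_{2j}=\sum_{l=1}^m\psi_s(x_{2j}+x_{1l}).
$$
Replacing $(X_1,X_2)$ by $(X_1-c,X_2+c)$ in the first argument does not change $\mathcal E$. So $\mathcal E_i(x,y)$ is a sum of $m$ terms of the form treated in Lemma B.1, and each is nonnegative. For every $(t,i)$, one of the numbers $x_{1l}$ is a median of $X_1$.

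In both cases, therefore, $\mathcal E_i(x,y)\ge0$ everywhere, and $\mathcal E_i(x,y)\gtrsim s^p$ wherever $|u|\ge8s$. Also $\|y\|_\infty\le m^{K-1}(2D)^{p-1}$. By (12),
$$
\omega\{|u|\ge8s\}\lesssim A\,s^{-p},\qquad A:=m^{K-1}D^{p-1}\delta .
$$
Since $\omega$ has mass at most one and $p>1$,
$$
\int|u|\,d\omega\lesssim\int_0^\infty\min\{1,As^{-p}\}\,ds\lesssim A^{1/p}.
$$
This proves part 2. ∎

### B.3 Proof of Theorem 4.2

A *network* consists of weights $\nu\in\Delta_n$ and row-stochastic matrices $P_1,\dots,P_K$, with zero entries allowed. It defines $u_i$, $\mathcal E_i$ and $G$ as in Section 2.2, with $\nu$ in place of $\tilde v$. We first show that it is enough to find a bad direction for a network.

**Lemma B.2.** *Let a network and a vector $x$ satisfy $\|x\|_\infty\le2$ and $\|Gx\|_1\lesssim\varepsilon$. Suppose that, for some instance and some $b$, the vector $v(b)$ and each row of each $P_k(b)$ are within $O(\varepsilon)$ in $\ell_1$ of their counterparts in the network. Then*
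$$
\|\gamma(b+x)-\gamma(b)\|_1\lesssim\varepsilon,\qquad
\|v(b+x)-v(b)\|_1\ge\frac1r\sum_i\nu_i|u_i(x)|-O(\varepsilon).
$$

*Proof.* Replacing the network by $(v(b),P_k(b))$ changes $\sum_i\nu_i|u_i(x)|$ by $O(\varepsilon)$. It also changes $\langle Gx,y\rangle$ by $O(\varepsilon)$ whenever $\|y\|_\infty\le1$. We may therefore assume that the two coincide, and that $Z(b)=1$.

Put $u_i=u_i(x)$, $e_i=\mathcal E_i(x,x)$ and $h_{kij}=(x_{kj}-(P_kx_k)_i)/w_k$. These quantities are bounded, and
$$
\sum_jP_{kij}h_{kij}=0,\qquad u_i^2+\sum_jP_{kij}h_{kij}^2\lesssim e_i,\qquad\sum_i\nu_ie_i=\langle Gx,x\rangle\lesssim\varepsilon .
$$
Hence $\log\sum_jP_{kij}e^{h_{kij}}=O(e_i)$. By (2),
$$
\begin{aligned}
\tilde v_i(b+x)&=\nu_i\big(1+u_i/r+O(e_i)\big),\\
\tilde v_i(b+x)\,P_{kij}(b+x)&=\nu_iP_{kij}\big(1+u_i/r+h_{kij}+O(e_i+h_{kij}^2)\big).
\end{aligned}
$$
Summed over $i$, the linear terms of the second line give $(Gx)_{kj}$. Thus $\|\tilde\gamma(b+x)-\gamma(b)\|_1\lesssim\varepsilon$, and in particular $|Z(b+x)-1|\lesssim\varepsilon$. Normalization moves $\tilde v$ and each $\tilde\gamma_k$ by exactly $|Z(b+x)-1|$ in $\ell_1$. Both claims follow. ∎

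*Proof of Theorem 4.2.*

**Step 1: A balanced row.** Since $p_0<p_\star$, some $X$ has $\mathcal E(X,\varphi_{p_0}(X))<0$. By scaling and rounding, we may assume that its nonzero values are of the form $\pm\zeta^d$, with integers $0\le d\le d_0$ and some $\zeta\in(0,1)$ close to $1$. Constants below may depend on $X$ and $\zeta$.

The covariances in (4) are nonnegative, so $\bar X\ne0$ and $\mathcal E(X,X)>0$. Hence some $p\in(p_0,2)$ satisfies $\mathcal E(X,\varphi_p(X))=0$. By linearity, there are numbers $I_d$ such that, for every odd function $f$,
$$
\mathcal E(X,f(X))=\sum_{d=0}^{d_0}I_d\,f(\zeta^d),\qquad\text{and}\qquad\sum_{d=0}^{d_0}I_d\,\zeta^{d(p-1)}=0. \tag{13}
$$

**Step 2: The network.** Put $\sigma=\zeta^\ell$. Index the columns of every block by
$$
\Omega=\{0\}\cup\{\pm\zeta^t:0\le t\le\ell+d_0\}.
$$
A row is specified by a weight and $K$ random variables with values in $\Omega$. We normalize the weights only in Step 5. There are three types of rows.

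- **(A)** For $0\le t\le\ell$ and each sign, the row $\pm\zeta^tX$, with weight $\sigma^p\zeta^{-tp}$.
- **(B)** For each $k$ and each $a\in\Omega\setminus\{0\}$, the deterministic row with $a$ in block $k$ and $0$ elsewhere. Its weight is $1$ if $|a|<\sigma$, and $\sigma^p$ otherwise.
- **(C)** For each $k\ge2$ and each $a\in\Omega\setminus\{0\}$, the deterministic row with $a$ in block $k$, $-a$ in block $1$ and $0$ elsewhere. Its weight is $1$.

Call $y$ *odd* if $y_k(-a)=-y_k(a)$ for all $k$ and $a$. The weighted rows are invariant under $a\mapsto-a$, so $G$ preserves the space of odd vectors. Write $\|y\|_G^2=\langle Gy,y\rangle$. For odd $y$, rows (B) and (C) give
$$
\|y\|_\infty\lesssim\sigma^{-p/2}\|y\|_G,\qquad
|y_k(a)|\lesssim\|y\|_G\ \ (|a|<\sigma),\qquad
\|y_k-y_1\|_\infty\lesssim\|y\|_G. \tag{14}
$$

**Step 3: Cancellation across scales.** Let $x^\circ_k(a)=a$. We compute $\langle Gx^\circ,y\rangle$ for odd $y$.

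Rows (C) contribute zero, since they are deterministic and have $u_i(x^\circ)=0$. Rows (B) of weight $1$ contribute $O(\sigma\|y\|_G)$ by (14). The other rows (B) contribute a linear form whose coefficients have $\ell_1$ norm $O(\sigma^p)$.

For rows (A), put $c_t=\sigma^p\zeta^{-t(p-1)}$, so that $\sum_{t=0}^\ell c_t\lesssim\sigma$. By (14), replacing every $y_k$ by $y_1$ changes their contribution by $O(\sigma\|y\|_G)$. After this replacement, (13) shows that the contribution is
$$
2\sum_{t=0}^\ell\sum_{d=0}^{d_0}c_t\,I_d\,y_1(\zeta^{t+d}).
$$
For $d_0\le j\le\ell$, the coefficient of $y_1(\zeta^j)$ is $2c_j\sum_dI_d\zeta^{d(p-1)}=0$. For $j<d_0$, it is $O(\sigma^p)$. The terms with $j>\ell$ total $O(\sigma\|y\|_G)$ by (14).

Altogether, there are an odd vector $f$ and a linear form $\Lambda$ such that, for odd $y$,
$$
\langle Gx^\circ,y\rangle=\langle f,y\rangle+\Lambda(y),\qquad\|f\|_1\lesssim\sigma^p,\qquad|\Lambda(y)|\lesssim\sigma\|y\|_G .
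$$

**Step 4: Removing $\Lambda$.** By (14), $G$ is positive definite on odd vectors. Hence $\Lambda(y)=\langle Gz,y\rangle$ for some odd $z$ with $\|z\|_G\lesssim\sigma$. Then $\|z\|_\infty\lesssim\sigma^{1-p/2}$, which tends to zero as $\ell\to\infty$. For large $\ell$, the vector $x=x^\circ-z$ therefore satisfies
$$
\|x\|_\infty\le2,\qquad Gx=f .
$$

Consider a row $i$ of type (A) with $t=\ell-h$. Its weight is $\zeta^{hp}$, so
$$
|u_i(x^\circ)|=\sigma\zeta^{-h}|\bar X|,\qquad |u_i(z)|\lesssim\sigma\zeta^{-hp/2}.
$$
Since $p<2$, we can fix $h$, independently of $\ell$, so that the second quantity is at most half of the first. The weight of this row times $|u_i(x)|$ is then $\gtrsim\sigma$.

**Step 5: Realization.** We have $n,m=O(\ell)$, and the total weight lies between $1$ and $O(\ell)$. After normalizing the weights to $\nu\in\Delta_n$,
$$
\|Gx\|_1\lesssim\sigma^p,\qquad\sum_i\nu_i|u_i(x)|\gtrsim\sigma/\ell .
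$$
Take $\pi$ uniform, any $\eta>0$, and
$$
P'_{kij}=(1-\sigma^p)P_{kij}+\sigma^p/m,\qquad C_{kij}=-\eta\log P'_{kij}-\tau\log\nu_i .
$$
These costs are nonnegative, and $R=O(\ell)$. By (2), $P_k(0)=P'_k$ and $v(0)=\nu$. Choose the inputs $\mu=\gamma(0)$, so that $v^\star=\nu$.

Let $\beta$ correspond to $b=x$. Lemma B.2 with $\varepsilon=\sigma^p$ gives $\delta(\beta)\lesssim\sigma^p$. Since $\sigma^p=o(\sigma/\ell)$, it also gives $\operatorname{err}(\beta)\gtrsim\sigma/\ell$. ∎

### B.4 Proof of Proposition 4.3

**Step 1: A network of three projections.** Let $a_1=(1,0)$, $a_2=(1,1)$, $a_3=(1,3)$, and $a_k=a_1$ for $k>3$. The rows are the points of
$$
\mathcal S=\big(\{0,\dots,\ell\}\times\{0,1,3\}\big)\cup\big(\{\ell-11,\dots,\ell\}\times\{2\}\big),
$$
with uniform weights. The columns of each block are $0,\dots,\ell+9$. Row $i$ deterministically selects column $\langle a_k,i\rangle$ in block $k$. If $B$ is the matrix of $x\mapsto(u_i(x))_{i\in\mathcal S}$, then $G=B^\top B/(rn)$.

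**Step 2: A small singular value.** Let $\zeta\in(-1,0)$ be the real root of $1+\zeta+\zeta^3=0$. Then
$$
(y-1)(y-\zeta)(y-\zeta^3)=y^3+c_1y+c_0
$$
for some $c_0,c_1$. Put $x^\circ_1(t)=c_0\zeta^t$, $x^\circ_2(t)=c_1\zeta^t$, $x^\circ_3(t)=\zeta^t$, and $x^\circ_k=0$ for $k>3$. At the row $(t,s)$, the entry of $Bx^\circ$ is $\zeta^t(c_0+c_1\zeta^s+\zeta^{3s})$. This vanishes for $s\in\{0,1,3\}$, so $\|Bx^\circ\|_2\lesssim|\zeta|^\ell$.

We next show that $x^\circ$ is far from $\ker B$. Let $x\in\ker B$, and absorb the blocks $k>3$ into $x_1$. With the shift $(Tf)(t)=f(t+1)$, the sequence $f_s=x_1+T^sx_2+T^{3s}x_3$ vanishes at $t$ whenever $(t,s)\in\mathcal S$. Eliminating $x_1$ and $x_2$ gives, for $s\in\{2,3\}$,
$$
(T^s-T)f_0+(1-T^s)f_1+(T-1)f_s=Q_s(T)x_3,
$$
where
$$
Q_s(T)=(T-1)(T^s-1)(T^s-T)(1+T+T^s).
$$
Thus $Q_3(T)x_3$ vanishes on $[0,\ell-3]$, and $Q_2(T)x_3$ vanishes on $[\ell-11,\ell-2]$.

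Write $Q_3=(T-\zeta)W$. Then $\deg W=9$, $\deg Q_2=7$, and $W(\zeta)Q_2(\zeta)\ne0$. The sequence $h=W(T)x_3$ satisfies $h(t)=\zeta^th(0)$ on $[0,\ell-2]$. Consequently,
$$
Q_2(\zeta)\,\zeta^{\ell-11}h(0)=\big(W(T)Q_2(T)x_3\big)(\ell-11)=0 .
$$
So the linear form $x\mapsto(W(T)x_3)(0)$ vanishes on $\ker B$. It has norm $O(1)$ and takes the value $W(\zeta)$ at $x^\circ$. Hence $\operatorname{dist}(x^\circ,\ker B)\gtrsim1$, and the smallest positive singular value $\sigma$ of $B$ is $O(|\zeta|^\ell)$.

The integer matrix $BB^\top$ has norm $O(1)$, and the product of its nonzero eigenvalues is a positive integer. Therefore $\sigma\ge e^{-O(\ell)}$ as well. A corresponding unit right singular vector $x$ satisfies
$$
\|Gx\|_1\lesssim\sigma^2,\qquad\sum_i\nu_i|u_i(x)|\ge\sigma/n .
$$

**Step 3: Planar realization.** Let $\Sigma=\sum_kw_ka_ka_k^\top$, which is positive definite. Place the barycenter support at the points $\Sigma^{1/2}i$ for $i\in\mathcal S$. Place the $j$-th point of input $k$ at $j\,\Sigma^{-1/2}a_k$. The squared distances are
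$$
C_{kij}=(j-\langle a_k,i\rangle)^2+\rho_{ki}+\chi_{kj},\qquad\rho_{ki}=i^\top\Sigma i-\langle a_k,i\rangle^2,
$$
where $\chi_{kj}$ does not depend on $i$. Note that $\sum_kw_k\rho_{ki}=0$.

Take $\pi$ uniform and $b_{kj}=w_k\chi_{kj}/\eta$, and choose $\eta$ so that $e^{-1/\eta}=\sigma^2$. Then $R=O(\ell^3)$ and
$$
s_{ki}=e^{-\rho_{ki}/\eta}\big(1+O(\sigma^2)\big).
$$
Hence $v(b)$ and the rows of $P_k(b)$ are within $O(\sigma^2)$ of the network. Choose $\mu=\gamma(b)$, let $\beta$ correspond to $b+x$, and apply Lemma B.2 with $\varepsilon=\sigma^2$. ∎

### B.5 Proof of Theorem 4.4

**Step 1: A Bregman bound.** Let $\Psi=r\log Z$ and $V(\mu)=\max_b\{\langle b,\mu\rangle-\Psi(b)\}$. The function $V$ is convex. Its maximizer $b^\star$ is unique up to block constants, so $V$ is differentiable within the product of open simplices.

Define the convex function $D(\gamma)=V(\gamma)-V(\mu)-\langle b^\star,\gamma-\mu\rangle$. As in the duality-gap estimate of [15, Lemma 1],
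$$
D(\gamma(b))=\Psi(b^\star)-\Psi(b)-\langle\nabla\Psi(b),b^\star-b\rangle\ge r\,\mathrm{KL}(v(b),v^\star). \tag{15}
$$
The inequality follows from the convexity of each $\log\tilde v_i$ and the identity
$$
\log\frac{Z(b^\star)}{Z(b)}=\mathrm{KL}(v(b),v^\star)+\sum_iv_i(b)\log\frac{\tilde v_i(b^\star)}{\tilde v_i(b)} .
$$

**Step 2: Control along coordinate lines.** Put
$$
t_0=\frac{\kappa\varepsilon}{4Km^2},\qquad R'=R+\log\frac1{t_0},\qquad L=\frac{8m^2R'}{\kappa\varepsilon}.
$$
Each $\mu_{kj}$ with $j<m$ has density at most $m/\kappa$, and $\mu_{km}\ge\kappa/m$. So all entries of $\mu$ are at least $2t_0$ with probability at least $1-\varepsilon/2$.

Fix $k$ and $j<m$, and condition on all noise variables except $\xi_{kj}$. Then $\mu$ moves along a line whose direction $d_{kj}$ is $+1$ at $(k,j)$, $-1$ at $(k,m)$ and zero elsewhere. Let $J$ be the interval of this line on which both moving entries are at least $t_0$.

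On $J$, the derivative of $V$ is the nondecreasing function $h=b^\star_{kj}-b^\star_{km}$. The formula for $\gamma_{kj}$ in Step 3 of Appendix B.2 gives $|h|\le w_kR'$. By the weak $(1,1)$ inequality for the one-dimensional maximal function, applied to the measure $dh$, the set
$$
\{t\in J:\ |h(t')-h(t)|>L|t'-t|\ \text{ for some }t'\in J\}
$$
has length at most $4w_kR'/L$. A union bound over $(k,j)$ shows that $\mu$ avoids all these sets except with probability $4m^2R'/(\kappa L)=\varepsilon/2$.

Thus, with probability at least $1-\varepsilon$,
$$
D(\mu\pm t\,d_{kj})\le Lt^2/2\qquad\text{for all }k,\ j<m,\ 0\le t\le t_0 .
$$

**Step 3: All directions.** Suppose $\delta=\|\gamma(b)-\mu\|_1\le t_0$. Then $\gamma(b)$ is a convex combination of the points $\mu\pm t\,d_{kj}$, where
$$
t=\sum_k\sum_{j<m}|\gamma_{kj}-\mu_{kj}|\le\delta .
$$
Hence $D(\gamma(b))\le L\delta^2/2$. By (15) and Pinsker's inequality, $\operatorname{err}(\beta)\le\sqrt{L/r}\,\delta$.

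If $\delta>t_0$, then $\operatorname{err}(\beta)\le2\le2\delta/t_0$. Both constants are $O(m^2/(\kappa\varepsilon)+R)$, which proves the theorem. ∎
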